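# RSTC: Randomly Stretched Tile Coding and the Sharp Approximation Rate of the CMAC

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how well *tile coding*, also known as the CMAC, can approximate smooth functions, and how its tilings should be placed. A tile coder on $[0,1)^d$ with $T$ tilings of width about $h$ has about $N=Th^{-d}$ weights. For Hölder smoothness $s<d$, we first prove that the best possible error has the exact order $h/T+N^{-s/d}$. For $s\ge d$, the same holds up to a logarithmic factor. We then show that independent random stretchings and translations attain this rate up to logarithms, for all $s$ at once. In contrast, the offsets in standard use have error of exact order $h/T+h^{\min\{s,2\}}$. Moreover, for $1<s<d+1$, every choice of displacement vector loses a power of $N$. As an application, we find how many translated tilings least squares needs in order to be minimax optimal.

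## 1. Introduction

Introduced by Albus (1975) as the cerebellar model articulation controller (CMAC), tile coding is a standard linear function approximator in reinforcement learning (Sutton & Barto, 2018, Section 9.5.4). It overlays $T$ grids, called tilings, and gives each tile a weight. The prediction at a point is the sum of the weights of the $T$ tiles containing it. With tiles of width $h$ in dimension $d$, the model stores about $N=Th^{-d}$ numbers and reads only $T$ of them per prediction.

In one dimension, $T$ equally spaced tilings span all step functions of width $h/T$. In higher dimensions this fails, since the model has far fewer than $(T/h)^d$ weights, and the span depends on how the tilings are offset. The problem of choosing the offsets was studied by Parks & Militzer (1991) and An et al. (1991) through geometric heuristics and computer search. To our knowledge, neither the best achievable accuracy nor a placement achieving it is known. The available bounds for translated grids come from averaging, and they stop improving at order $h^2$.

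This paper answers both questions. Table 1 summarizes the rates, and the contributions are as follows.

- We prove that the optimal error over the Hölder ball of smoothness $s<d$ is of order $h/T+N^{-s/d}$, for every $h$ and $T$. The lower bound allows rotated and stretched tilings. The upper bound uses translations only.
- We show that *Randomly Stretched Tile Coding* (RSTC) attains this rate up to logarithms, without knowing $s$ and with controlled weights.
- We prove that offsets generated by a displacement vector, which include the textbook choices, are polynomially suboptimal. For the textbook choices we find the exact rate.
- For $1<s<d$, we show that the optimal error $N^{-s/d}$ is attainable if and only if $T\gtrsim N^{(s-1)/(d-1)}$, and we derive the consequences for least squares.

**Table 1.** Order of the worst-case $L_2$ error for $1\le s<d$.

| Placement of the tilings | Error | Theorems |
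|---|---|---|
| Displacement $(1,\dots,1)$ or $(1,3,\dots,2d-1)$, with $T$ a power of two | $h/T+h^{\min\{s,2\}}$ | 3, 4 |
| Best displacement vector, with $T\le h^{1-d}$ prime | $h/T+h^s$, up to logarithms | 3, 4 |
| RSTC | $h/T+h^sT^{-s/d}$, up to logarithms | 1, 2 |
| Best possible | $h/T+h^sT^{-s/d}$ | 1 |

## 2. Related Works

**Tile Coding.** Cotter & Guillerm (1992) and Brown et al. (1993) studied which functions the multivariate CMAC represents exactly, and showed that it cannot reproduce arbitrary lookup tables. Parks & Militzer (1991) and An et al. (1991) replaced the diagonal offsets of Albus by other displacement vectors. The vector of the first odd integers (Miller & Glanz, 1996) is the one recommended by Sutton & Barto (2018). Sherstov & Stone (2005) studied the choice of $h$ and $T$ empirically.

**Histogram Ensembles.** Averaging equally shifted histograms gives bias $O(h/T+h^2)$ (Scott, 1985). Second-order bounds also hold for purely random forests (Arlot & Genuer, 2014; Mourtada et al., 2020), and debiasing reaches order $h^s$ (Cattaneo et al., 2023). Random affine images of a grid were used by López-Rubio (2014). Cui et al. (2021) fitted such grids jointly and bounded their approximation error by $O(h/\sqrt T+h^s)$ for $1<s\le2$. RSTC is this construction without the rotation. In all these bounds, the term of order $h^s$ does not decrease with $T$. We improve it to $h^sT^{-s/d}$.

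**Random Features, Sparse Grids and Lattices.** Grids with random widths and offsets are also the random binning features of Rahimi & Recht (2007), whose spectral approximation was studied by Kapralov et al. (2020). Our analysis of RSTC follows the leverage score method (Bach, 2017). The new step is to treat a whole tiling as one sample, with a reweighting in frequency that makes its leverage independent of $h$. Our deterministic offsets form a sparse grid (Bungartz & Griebel, 2004), thinned to remove logarithms as in Griebel & Knapek (2000). The lower bound for displacement vectors adapts the aliasing argument of Byrenheid et al. (2017). We also use the averaging argument of Korobov (1959) and the orthogonal function method of Roth (1954).

## 3. Methodology

### 3.1 Notations

Let $d\ge2$ and $\Omega:=[0,1)^d$. For $x\in\mathbb R^d$, write
$$|x|:=\max_i|x_i|,\qquad |x|_1:=\sum_i|x_i|,\qquad \Pi(x):=\prod_i(1+|x_i|).$$
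The floor $\lfloor x\rfloor$ is taken coordinatewise. We write $\|\cdot\|_p$ for the norm of $L_p(\Omega)$, and we extend elements of $L_2(\Omega)$ by zero. Put $e(y):=\exp(2\pi\mathrm iy)$ and $\hat f(\xi):=\int f(x)e(-\xi\cdot x)\,dx$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and the smoothness $s$.

### 3.2 Tile Coding

Fix integers $m,T\ge1$, and put $h:=1/m$ and $N:=Tm^d$. A *tiling* consists of the tiles
$$\{x:\lfloor SRx+b\rfloor=k\},\qquad k\in\mathbb Z^d,$$
where $R$ is a rotation, $S$ is diagonal with entries in $[m,2m]$, and $b\in[0,1)^d$ is the *offset*.

**Definition 1.** A *tile coder* is a list of $T$ tilings. We identify it with the space $V$ spanned on $\Omega$ by the indicators of all their tiles. It is *axis-parallel* if $R=I$ for every tiling, and *congruent* if in addition $S=mI$ for every tiling.

Each tiling has at most $(2m\sqrt d+2)^d$ tiles meeting $\Omega$, so $\dim V\lesssim N$. The vertices of the tiles are called *knots*.

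The classical CMAC is a congruent coder with offsets
$$b_t=ta/T \bmod 1,\qquad t=0,\dots,T-1,$$
for a *displacement vector* $a\in\mathbb Z^d$. We call this a *displacement design*. A congruent coder has *uniform projection* in coordinate $i$ if the $i$-th coordinates of its offsets are $0,1/T,\dots,(T-1)/T$ in some order. A displacement design has this property whenever $a_i$ is coprime to $T$.

### 3.3 Graded Offsets

For $j\in\mathbb N_0^d$, let
$$\sigma(j):=\max_ij_i-\min_ij_i,\qquad \Gamma_j:=\prod_i\bigl(2^{-j_i}\mathbb Z\cap[0,1)\bigr).$$
For an integer $\tau\ge1$, let $J_\tau$ be the set of all $j$ such that either

- $2^{|j|_1}(1+\sigma(j))^d\le\tau$, or
- $j$ has exactly one nonzero entry and $2^{|j|_1}\le\tau$.

**Definition 2.** Let $\tau$ be the largest integer for which $\bigcup_{j\in J_\tau}\Gamma_j$ has at most $T$ elements. The *graded design* is the congruent coder with these offsets, one of them repeated if necessary.

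### 3.4 Randomly Stretched Tile Coding (RSTC)

The second design needs no coordination between the tilings.

> **Algorithm 1: Randomly Stretched Tile Coding**
>
> **Input:** integers $m$ and $T$.
>
> **For** $t=1,\dots,T$: draw $U_t$ uniformly from $[1,2]^d$ and $b_t$ uniformly from $[0,1)^d$, all independently, and set $S_t:=m\,\mathrm{diag}(U_t)$.
>
> **Output:** the coder whose active tiles at $x$ are $(t,\lfloor S_tx+b_t\rfloor)$, $t=1,\dots,T$.

As usual, all weights are then fitted jointly. The two sources of randomness play different roles. Translation decouples different frequencies on average. Stretching prevents the tilings from sharing a period, and hence from all being insensitive to the same frequencies.

## 4. Theoretical Results

Write $s=k+\alpha$ with $k\in\mathbb N_0$ and $\alpha\in(0,1]$. Let $\mathcal H^s$ be the set of $f:\mathbb R^d\to\mathbb R$ whose partial derivatives of orders $0,\dots,k$ are bounded by $1$, those of order $k$ being $\alpha$-Hölder with constant $1$. Define
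$$\mathcal E_p(V):=\sup_{f\in\mathcal H^s}\ \inf_{v\in V}\|f-v\|_p,\qquad \bar s:=\min\{s,2\}.$$
Note that $\mathcal E_2\le\mathcal E_p\le\mathcal E_\infty$ for $2\le p\le\infty$.

### 4.1 The Optimal Rate for Tile Coding

**Theorem 1.** *Let $s>0$ and $m,T\ge1$.*

*(i) Every tile coder satisfies $\mathcal E_2(V)\gtrsim h/T+N^{-s/d}$. Every axis-parallel coder also satisfies $\mathcal E_2(V)\gtrsim N^{-1}\log^{(d-1)/2}(2N)$.*

*(ii) The graded design satisfies*
$$\mathcal E_\infty(V)\lesssim\begin{cases}h/T+N^{-s/d},&s<d,\\[2pt] (h/T)\bigl(1+h^{1/2}\log^{2d+1}(4T)\bigr),&s\ge d.\end{cases}$$

For $s<d$, the bounds match in every $L_p$ with $2\le p\le\infty$. For $s\ge d$, they match whenever $h\le\log^{-4d-2}(4T)$. When $s\ge d$ and $h=1$, part (i) shows that axis-parallel coders cannot avoid a logarithm.

No linear space of dimension $O(N)$ has error below order $N^{-s/d}$. Substituting $h=(T/N)^{1/d}$, we see that for $1<s<d$ tile coding can reach this benchmark if and only if
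$$T\gtrsim N^{(s-1)/(d-1)}.$$

### 4.2 Approximation Rates for RSTC

For $\zeta\in\mathbb R^d$, put $w(\zeta):=\min\{1,h+|\zeta|\}\,\Pi(\zeta)$.

**Theorem 2.** *Let $V$ be generated by Algorithm 1, let $\delta\in(0,1)$, and put*
$$\varepsilon:=\min\Bigl\{1,\ \frac{\log^{d-1}(2T)\,\log(2N/\delta)}{T}\Bigr\}.$$
*With probability at least $1-\delta$, the following holds. For every real $f\in L_2(\mathbb R^d)$ there are functions $v_t$, constant on the tiles of the $t$-th tiling, such that*
$$\Bigl\|f-\frac1T\sum_tv_t\Bigr\|_2^2+\frac{(h\varepsilon)^2}T\sum_t\|v_t\|_2^2\ \lesssim\ \int|\hat f(\xi)|^2\min\{1,\varepsilon^2w(h\xi)^2\}\,d\xi. \tag{1}$$
*On the same event, for every $s>0$,*
$$\mathcal E_2(V)\lesssim h\varepsilon+(h^d\varepsilon)^{s/d}. \tag{2}$$

The bound (2) is the lower bound $h/T+N^{-s/d}$ with $1/T$ replaced by $\varepsilon$. Thus a single draw is nearly optimal for all smoothness levels.

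Inequality (1) gives more. Since $w(h\xi)\lesssim h\,\Pi(\xi)$, every $f$ with $\int\Pi^2|\hat f|^2\lesssim1$ is approximated to within $O(h\varepsilon)$, by functions $v_t$ that are bounded in mean square. So the one-dimensional resolution $h/T$ persists up to logarithms for functions with square-integrable mixed first derivatives. In mean square, the weights needed are of the same order as in plain averaging.

### 4.3 Lower Bounds for the Classical Designs

**Theorem 3.** *Let $s\ge1$.*

*(i) The design with displacement vector $a$ satisfies $\mathcal E_2(V)\gtrsim h/T+h^{\bar s}$, with a constant that also depends on $a_1$ and $a_2$.*

*(ii) Every displacement design satisfies $\mathcal E_2(V)\gtrsim N^{-s/(d+\bar s-1)}$, with a constant independent of $a$.*

*(iii) Every congruent coder with uniform projection in some coordinate satisfies $\mathcal E_2(V)\gtrsim h/T+\min\{h^d,h/T\}^{s/d}$.*

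By (i) and a weighted geometric mean, a fixed displacement vector has error $\gtrsim N^{-\bar s/(d+\bar s-1)}$, however $h$ and $T$ are tuned. For example, let $d=4$ and $s=3$. To reach accuracy $\epsilon$, the textbook designs need order $\epsilon^{-5/2}$ weights, while the graded design needs order $\epsilon^{-4/3}$.

By (ii), no search over displacement vectors can reach the optimal exponent $\min\{s/d,1\}$ when $1<s<d+1$. By (iii), when $s>1$, uniform projection is compatible with error $O(N^{-s/d})$ only if $h\asymp1$, that is, only if the features are not sparse.

The next theorem shows that (i) is sharp, and that (iii) is sharp up to logarithms for prime $T\le h^{1-d}$. Its first part is the argument of Scott (1985).

**Theorem 4.** *Let $s\ge1$.*

*(i) A congruent coder with uniform projection in every coordinate satisfies $\mathcal E_\infty(V)\lesssim h/T+h^{\bar s}$.*

*(ii) For every prime $T$ there is a displacement vector, depending only on $d$ and $T$, for which $\mathcal E_2(V)\lesssim h\log^d(2T)/T+h^s$.*

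For prime $T$, a displacement design either has uniform projection in some coordinate or reduces to one tiling. Theorem 3(iii) applies in both cases, which gives the second row of Table 1.

### 4.4 Convergence Rates for Estimation

Consider the white noise model $dY=f\,dx+n^{-1/2}dW$ on $\Omega$. The minimax squared $L_2$ risk over $\mathcal H^s$ is of order $n^{-2s/(2s+d)}$. Let $\mathcal R_n(V)$ be the worst-case risk of the least squares estimator in $V$.

**Corollary 1.** *Let $1<s<d$, $N_*:=n^{d/(2s+d)}$ and $T_*:=N_*^{(s-1)/(d-1)}$.*

*(i) The graded design with $N\asymp N_*$ and $T\asymp T_*$ has $\mathcal R_n(V)\lesssim n^{-2s/(2s+d)}$.*

*(ii) Every congruent coder attaining this rate has $T\gtrsim T_*$.*

*(iii) Every displacement design has $\mathcal R_n(V)\gtrsim n^{-2s/(2s+d+\bar s-1)}$. For a fixed displacement vector $a$, we have $\mathcal R_n(V)\gtrsim n^{-2\bar s/(d+3\bar s-1)}$, with a constant depending on $a$.*

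The approximation rates also govern policy evaluation. With discount factor $\gamma$, the error of the on-policy TD(0) fixed point lies between the best approximation error and $(1-\gamma)^{-1}$ times that error, both in $L_2$ of the stationary law (Tsitsiklis & Van Roy, 1997). Theorems 1–4 therefore transfer to this fixed point when the stationary density is bounded above and below.

## 5. Conclusion

In this paper, we find the optimal approximation rate of tile coding as a function of the tile width and the number of tilings. Graded offsets attain it, and random stretching and translation attain it up to logarithms. Displacement vectors do not.

Two finer questions remain open. One is the exact power of the logarithm when $s\ge d$ and $h$ is nearly constant. The other is the exact rate of the best displacement vector when $s>2$ and $T>h^{1-d}$. Our results concern fixed dimension and tiles of comparable widths, and we do not study the speed of incremental training.

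## References

Albus, J. S. A new approach to manipulator control: the cerebellar model articulation controller (CMAC). *Journal of Dynamic Systems, Measurement, and Control*, 97, 1975.

An, P. E., Miller, W. T., and Parks, P. C. Design improvements in associative memories for cerebellar model articulation controllers (CMAC). In *ICANN*, 1991.

Arlot, S. and Genuer, R. Analysis of purely random forests bias. arXiv:1407.3939, 2014.

Bach, F. On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research*, 18, 2017.

Brown, M., Harris, C. J., and Parks, P. C. The interpolation capabilities of the binary CMAC. *Neural Networks*, 6, 1993.

Bungartz, H.-J. and Griebel, M. Sparse grids. *Acta Numerica*, 13, 2004.

Byrenheid, G., Kämmerer, L., Ullrich, T., and Volkmer, T. Tight error bounds for rank-1 lattice sampling in spaces of hybrid mixed smoothness. *Numerische Mathematik*, 136, 2017.

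Cattaneo, M. D., Klusowski, J. M., and Underwood, W. G. Inference with Mondrian random forests. arXiv:2310.09702, 2023.

Cotter, N. E. and Guillerm, T. J. The CMAC and a theorem of Kolmogorov. *Neural Networks*, 5, 1992.

Cui, J., Hang, H., Wang, Y., and Lin, Z. GBHT: Gradient boosting histogram transform for density estimation. In *ICML*, 2021.

Griebel, M. and Knapek, S. Optimized tensor-product approximation spaces. *Constructive Approximation*, 16, 2000.

Kapralov, M., Nouri, N., Razenshteyn, I., Velingker, A., and Zandieh, A. Scaling up kernel ridge regression via locality sensitive hashing. In *AISTATS*, 2020.

Korobov, N. M. The approximate computation of multiple integrals. *Doklady Akademii Nauk SSSR*, 124, 1959.

López-Rubio, E. A histogram transform for probability density function estimation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 36, 2014.

Miller, W. T. and Glanz, F. H. UNH_CMAC version 2.1. Technical report, University of New Hampshire, 1996.

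Mourtada, J., Gaïffas, S., and Scornet, E. Minimax optimal rates for Mondrian trees and forests. *Annals of Statistics*, 48, 2020.

Parks, P. C. and Militzer, J. Improved allocation of weights for associative memory storage in learning control systems. In *IFAC Symposium on Design Methods of Control Systems*, 1991.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. In *NeurIPS*, 2007.

Roth, K. F. On irregularities of distribution. *Mathematika*, 1, 1954.

Scott, D. W. Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *Annals of Statistics*, 13, 1985.

Sherstov, A. A. and Stone, P. Function approximation via tile coding: automating parameter choice. In *SARA*, 2005.

Sutton, R. S. and Barto, A. G. *Reinforcement Learning: An Introduction*. MIT Press, second edition, 2018.

Tropp, J. A. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.

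Tsitsiklis, J. N. and Van Roy, B. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.

# Appendix

Section A states the intermediate results for each design. Section B proves them together with the results of Section 4.

## A. Error Analysis

We use two standard facts about $f\in\mathcal H^s$. Sums over $\rho$ run over $\{1,2,4,\dots\}$, and $\partial_u:=\prod_{i\in u}\partial_i$.

**(F1)** The Littlewood–Paley decomposition $f=\sum_\rho f_\rho$ satisfies $\|\partial_uf_\rho\|_\infty\lesssim\rho^{\#u-s}$ for all $u\subset\{1,\dots,d\}$.

**(F2)** Multiply $f$ by a fixed smooth, compactly supported function equal to $1$ on $\Omega$. Then $\int_{1+|\xi|\ge\rho}|\hat f|^2\lesssim\rho^{-2s}$ for $\rho\ge1$, and $\int(1+|\xi|)^{2q}|\hat f|^2\lesssim1$ for every integer $0\le q\le s$.

### A.1 Error Analysis for Graded Offsets

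Let $J:=J_\tau$, with $\tau$ as in Definition 2.

**Lemma 1.** *We have $\tau\asymp T$. For every $j\in J$, the graded design contains all functions that are constant on the cells of the grid $\prod_ih2^{-j_i}\mathbb Z$. Moreover, every congruent coder with $T$ distinct offsets has $\dim V\ge N$.*

The contribution of the omitted grids is controlled by
$$\Xi(r):=\sum_{j\notin J}\ \prod_{i:\,j_i\ge1}\min\{1,r2^{-j_i}\}.$$

**Lemma 2.** *For $\theta\in[1/2,1)$, with constants depending only on $d$,*
$$\Xi(r)\lesssim\begin{cases}r/T+(1-\theta)^{-2d}\,r^2T^{-\theta},&0<r\le1,\\[2pt] (1-\theta)^{-2d}\,(r^d/T)^\theta,&r\ge1.\end{cases}$$

### A.2 Error Analysis for RSTC

Fix an axis-parallel tiling $(S,b)$. For $g\in L_2(\Omega)$, let $c_k$ be the integral of $g$ over the tile with index $k$. Define
$$C(\omega):=\sum_kc_k\,e(-k\cdot\omega),\qquad \omega\in\mathbb T:=[-\tfrac12,\tfrac12)^d.$$
Let $\chi(\zeta):=\int_{[0,1]^d}e(\zeta\cdot y)\,dy$. Then $|\chi(\zeta)|=\prod_i|\mathrm{sinc}\,\zeta_i|$, where $\mathrm{sinc}\,y:=\sin(\pi y)/(\pi y)$.

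**Lemma 3.** *For almost every $\omega\in\mathbb T$,*
$$C(\omega)=\sum_{l\in\mathbb Z^d}\hat g\bigl(S(\omega+l)\bigr)\,\chi(\omega+l)\,e\bigl(-(\omega+l)\cdot b\bigr). \tag{3}$$
*For all $\omega\in\mathbb T$ and $l\in\mathbb Z^d\setminus\{0\}$,*
$$|\chi(\omega)|\asymp1,\qquad|\chi(\omega+l)|\lesssim|\omega|/\Pi(l). \tag{4}$$

The factor $|\omega|$ in (4) lets us amplify low frequencies at no cost. Let $\mu$ be the $\mathbb Z^d$-periodic function equal to $(h+|\omega|)^{-2}$ on $\mathbb T$. Define a positive operator $A$ on the complex space $L_2(\Omega)$ by
$$\langle Ag,g\rangle:=\det S\int_{\mathbb T}\mu(\omega)|C(\omega)|^2\,d\omega.$$

**Proposition 1.** *Let $(S,b)$ be drawn as in Algorithm 1, and put $K:=\mathbb EA$.*

*(i) Every function in the range of $A$ is constant on the tiles, and $\|A\|\le h^{-2}$.*

*(ii) We have $\langle Kg,g\rangle=\int\kappa|\hat g|^2$ for a function $\kappa(\xi)\asymp w(h\xi)^{-2}$. Moreover, $\operatorname{tr}K\lesssim m^{d+2}$.*

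*(iii) For $0<\lambda\le1/4$, we have $A\preceq\ell\,(K+\lambda I)$ with $\ell:=C_d\,\lambda^{-1/2}\log^{d-1}(1/\lambda)\ge1$, where $C_d$ depends only on $d$.*

The important point is that $\ell$ does not depend on $m$.

**Lemma 4.** *Let $X_1,\dots,X_T$ be i.i.d. operators on a separable Hilbert space with $0\preceq X_t\preceq\ell I$ and mean $\Sigma\preceq I$. If $\ell\ge1$ and $T\ge32\ell$, then $\frac1T\sum_tX_t\succeq\Sigma-\frac12I$ with probability at least $1-4(1+\operatorname{tr}\Sigma)\exp(-T/(18\ell))$.*

### A.3 Error Analysis for the Classical Designs

The lower bounds come from functions whose integral over every tile vanishes. Let $\Psi(x):=\mathbf 1_\Omega(x)\prod_i\sin^2(\pi x_i)$. For a product $F(x)=\prod_iF_i(x_i)$ of complex Lipschitz functions, put
$$g_F:=\partial_1\cdots\partial_d(\Psi F).$$
We write $g_\xi$ when $F(x)=e(\xi\cdot x)$ with $\xi\in\mathbb Z^d$. On $\Omega$, the function $g_\xi$ is a trigonometric polynomial with frequencies in $\xi+\{-1,0,1\}^d$, and $\|g_\xi\|_2\asymp\Pi(\xi)$.

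**Lemma 5.** *Let $V$ be congruent. Suppose that $F(z)=e(\xi\cdot z)$ at every knot $z$, and that $g_F\perp g_\xi$. Then*
$$\mathcal E_2(V)\gtrsim(1+|\xi|)^{-s}\min\{1,\Pi(\xi)/\|g_F\|_2\}.$$

## B. Proofs

### B.1 Proofs Related to Sections A.1 and 4.1

**Proof of Lemma 1.** Write $j=j^\circ+q(1,\dots,1)$ with $\min_ij_i^\circ=0$. There are $O((1+\sigma)^{d-2})$ vectors $j^\circ$ with $\sigma(j^\circ)=\sigma$. For each of them, sum $\#\Gamma_j=2^{|j|_1}$ over the $q$ allowed by the first condition defining $J_\tau$. This sum is geometric and at most $2\tau(1+\sigma)^{-d}$. The second condition contributes at most $2d\tau$ offsets. Hence
$$\tau/2\le\#\bigcup_{j\in J_\tau}\Gamma_j\lesssim\tau$$
for every $\tau$. Since $J_1=\{0\}$, the maximal $\tau$ exists and satisfies $\tau\asymp T$.

If $z$ is a knot of an axis-parallel tiling, the orthant $\{x\ge z\}$ is a union of its tiles, so its indicator lies in $V$. Every vertex of $\prod_ih2^{-j_i}\mathbb Z$ is a knot of a tiling with offset in $\Gamma_j$. By inclusion–exclusion, the indicator of a cell is a signed sum of the orthant indicators at its vertices. This proves the second claim.

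With distinct offsets there are exactly $N$ knots in $\Omega$. Their orthant indicators are linearly independent. Indeed, in a nontrivial combination, take a coordinatewise minimal knot $z$ with nonzero coefficient. On a small cube with lower corner $z$, the combination equals that coefficient. ∎

**Proof of Lemma 2.** First let $r\ge1$. By monotonicity we may assume $r=2^q$ with $q\in\mathbb N_0$. Put
$$P:=\sum_i(j_i-q)_+,\qquad Q:=\sum_i(q-j_i)_+.$$
The summand of $\Xi(r)$ equals $2^{-P}$. We have $|j|_1=dq+P-Q$ and $\sigma(j)\le P+Q$. Hence $j\notin J$ implies
$$1<(r^d/\tau)\,2^{P-Q}(1+P)^d(1+Q)^d.$$
Multiply the summand by the $\theta$-th power of the right side. At most $(1+P)^{d-1}(1+Q)^{d-1}$ indices share the same pair $(P,Q)$, so
$$\Xi(r)\le\Bigl(\frac{r^d}\tau\Bigr)^\theta\sum_{P,Q\ge0}(1+P)^{2d-1}(1+Q)^{2d-1}2^{-(1-\theta)P-\theta Q}\lesssim\frac{(r^d/T)^\theta}{(1-\theta)^{2d}}.$$

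Now let $r\le1$, and recall that $0\in J$. An index outside $J$ with one nonzero entry has $2^{|j|_1}>\tau$, so such indices contribute $O(r/T)$. Indices with at least two nonzero entries contribute at most $r^2\,\Xi(1)$. ∎

**Proof of Theorem 1(i).** On a unit segment parallel to the first axis, each coordinate of $\lfloor SRx+b\rfloor$ changes at most $3m$ times. Hence each $v\in V$ is constant on each of at most $M:=3dmT+1$ intervals partitioning the segment. On an interval of length $y$, the integral of $(x_1-v)^2$ is at least $y^3/12$. Convexity gives $\|x_1-v\|_2^2\ge1/(12M^2)$. A fixed multiple of $x_1$ agrees on $\Omega$ with an element of $\mathcal H^s$, so $\mathcal E_2\gtrsim h/T$.

Next, let $q$ be the least integer with $q^d\ge2\dim V$. Split $\Omega$ into $q^d$ cubes. In each cube, place a rescaled copy $\phi_i$ of a fixed smooth bump, with height $cq^{-s}$. For small $c$, all sums $\sum_i\pm\phi_i$ lie in $\mathcal H^s$. Let $P_V$ be the orthogonal projection onto $V$. The $\phi_i$ are orthogonal with equal norms, so averaging over the signs gives
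$$\mathcal E_2^2\ge\sum_i\|(I-P_V)\phi_i\|_2^2\ge(q^d-\dim V)\|\phi_1\|_2^2\gtrsim q^{-2s}\gtrsim N^{-2s/d}.$$

Finally, let the coder be axis-parallel. It has at most $2^dN$ knots in the interior of $\Omega$. Let $q$ now be the least integer with $2^q\ge2^{d+1}N$. For each $j$ with $|j|_1=q$, at least half of the $2^q$ dyadic boxes with sides $2^{-j_i}$ have no interior knot.

On such a box, each tiling makes no cut in some coordinate. The normalized tensor Haar function of the box is therefore orthogonal to $V$. These Haar functions are orthonormal, and each has inner product $\pm4^{-d}2^{-3q/2}$ with $x_1\cdots x_d$. There are $\gtrsim q^{d-1}$ choices of $j$, so Bessel's inequality gives $\mathcal E_2^2\gtrsim q^{d-1}2^{-2q}$. ∎

**Proof of Theorem 1(ii).** The set $J$ contains $(q,\dots,q)$ for some $q$ with $2^{dq}\asymp T$. By Lemma 1, $V$ contains all step functions on a cubic grid of width $\asymp N^{-1/d}$. This settles $s\le1$, so let $s>1$.

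Let $M^i_q$ be the operator that averages in the variable $x_i$ over the grid intervals of length $h2^{-q}$. Put
$$D^i_0:=M_0^i,\qquad D_q^i:=M^i_q-M^i_{q-1}\quad(q\ge1),\qquad D_j:=\prod_iD^i_{j_i}.$$
Each $D_q^i$ has norm at most $2$ on $L_\infty$ and commutes with derivatives in the other variables. For $q\ge1$, it also satisfies $\|D_q^i\phi\|_\infty\le2h2^{-q}\|\partial_i\phi\|_\infty$. Apply (F1) with $u=\{i:j_i\ge1,\ h\rho<2^{j_i}\}$ to get
$$\|D_jf_\rho\|_\infty\lesssim\rho^{-s}\prod_{i:\,j_i\ge1}\min\{1,h\rho2^{-j_i}\}.$$
Thus $\sum_jD_jf_\rho$ converges absolutely. Its sum is $f_\rho$, because its partial sums over $\{0,\dots,q\}^d$ are cell averages of $f_\rho$.

By Lemma 1, the function $v:=\sum_{\rho<N^{1/d}}\sum_{j\in J}D_jf_\rho$ lies in $V$. It satisfies
$$\|f-v\|_\infty\lesssim N^{-s/d}+\sum_{\rho<N^{1/d}}\rho^{-s}\,\Xi(h\rho).$$
Put $\beta:=(1+\bar s)/2$, so that $1<\beta<\bar s$. Apply Lemma 2, using $(h\rho)^2\le(h\rho)^\beta$ for $\rho\le m$. This gives
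$$\|f-v\|_\infty\lesssim N^{-s/d}+\frac hT+\frac1{(1-\theta)^{2d}}\Bigl(h^\beta T^{-\theta}+\sum_{m<\rho<N^{1/d}}\rho^{-s}\Bigl(\frac{\rho^d}N\Bigr)^\theta\Bigr). \tag{5}$$

Suppose $s<d$. Put $\nu:=(\beta-1)/(s-1)\in(0,1)$ and $\theta:=\max\{1/2,\,1-\nu(1-s/d)\}$. Then $\theta>s/d$, so the sum in (5) is $O(N^{-s/d})$. Moreover,
$$h^\beta T^{-\theta}\le(h/T)^{1-\nu}(N^{-s/d})^\nu\le h/T+N^{-s/d}.$$

Suppose $s\ge d$. Then $\beta=3/2$ and $N^{-s/d}\le h/T$. Put $L:=\log_2(4T)$ and $\theta:=1-1/L$, so that $T^{-\theta}\le2/T$. The sum in (5) has at most $L$ terms, each equal to $h^s(h\rho)^{d\theta-s}T^{-\theta}\le2h^s/T$. The claim follows. ∎

### B.2 Proofs Related to Sections A.2 and 4.2

**Proof of Lemma 3.** Let
$$\phi(y):=\int g(x)\,\mathbf 1\{Sx\in y+[0,1)^d\}\,dx.$$
This function is continuous, and $c_k=\phi(k-b)$. Its Fourier transform is $\hat\phi(\zeta)=\hat g(S\zeta)\chi(\zeta)$, which is integrable as a product of two $L_2$ functions. So the right side of (3) is integrable on $\mathbb T$. By Fourier inversion, its integral against $e(k\cdot\omega)$ is $\phi(k-b)=c_k$. The left side has the same Fourier coefficients, which proves (3).

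For $|\omega_i|\le1/2$, we have $2/\pi\le\mathrm{sinc}\,\omega_i\le1$. If $l_i\ne0$, then $|\mathrm{sinc}(\omega_i+l_i)|\le|\omega|/(|l_i|-1/2)$. These bounds give (4). ∎

**Proof of Proposition 1.** (i) The quadratic form of $A$ vanishes on functions orthogonal to all tile indicators. Since $A$ is positive, its range lies in the span of these indicators. Tiles have volume $1/\det S$, so Parseval and Cauchy–Schwarz give
$$\langle Ag,g\rangle\le h^{-2}\det S\sum_k|c_k|^2\le h^{-2}\|g\|_2^2.$$

(ii) Put $G:=\mu|\chi|^2$. When we square (3) and average over $b$, the cross terms vanish. Substituting $\xi=S(\omega+l)$ and averaging over $S$ gives
$$\langle Kg,g\rangle=\int\kappa|\hat g|^2,\qquad\kappa(\xi):=\mathbb E\,G(S^{-1}\xi).$$
By (4), for $\omega\in\mathbb T$ and $l\ne0$,
$$G(\omega)\asymp w(\omega)^{-2},\qquad G(\omega+l)\lesssim\Pi(l)^{-2}\lesssim w(\omega+l)^{-2}. \tag{6}$$
Rescaling the coordinates by factors in $[1/2,2]$ changes $w$ by at most a constant factor. Hence $\kappa(\xi)\lesssim w(h\xi)^{-2}$ everywhere, and the reverse bound holds for $|h\xi|<1/2$.

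Let $|h\xi|\ge1/2$. Since $\mu\ge4/9$ and the stretchings are independent,
$$\kappa(\xi)\gtrsim\prod_i\mathbb E\,\mathrm{sinc}^2(h\xi_i/U),$$
where $U$ is uniform on $[1,2]$. The function $y\mapsto(1+|y|)^2\,\mathbb E\,\mathrm{sinc}^2(y/U)$ is continuous and positive. By the Riemann–Lebesgue lemma, it tends to $\mathbb EU^2/(2\pi^2)>0$ as $|y|\to\infty$. It is therefore bounded below, and $\kappa(\xi)\gtrsim\Pi(h\xi)^{-2}\gtrsim w(h\xi)^{-2}$.

For an orthonormal basis $(g_q)$ of $L_2(\Omega)$, Parseval gives $\sum_q|\hat g_q(\xi)|^2=1$. Hence
$$\operatorname{tr}K=\int\kappa\lesssim h^{-2}\int\Pi(h\xi)^{-2}\,d\xi\lesssim m^{d+2}.$$

(iii) Write $\xi_l:=S(\omega+l)$. By (3) and Cauchy–Schwarz,
$$\mu(\omega)|C(\omega)|^2\le\Bigl(\sum_l\frac{G(\omega+l)}{\kappa(\xi_l)+\lambda}\Bigr)\sum_l\bigl(\kappa(\xi_l)+\lambda\bigr)|\hat g(\xi_l)|^2.$$
By (ii) and (6), $G(\omega+l)\lesssim\kappa(\xi_l)$ for all $l$, and $G(\omega+l)\lesssim\Pi(l)^{-2}$ for $l\ne0$. The first factor is therefore at most a constant times
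$$\sum_l\min\{1,\lambda^{-1}\Pi(l)^{-2}\}\lesssim\lambda^{-1/2}\log^{d-1}(1/\lambda).$$
Here we used that $O(2^q(1+q)^{d-1})$ vectors $l$ satisfy $2^q\le\Pi(l)<2^{q+1}$. Multiplying by $\det S$ and integrating over $\mathbb T$ proves (iii). ∎

**Proof of Lemma 4.** We use Theorem 7.7.1 of Tropp (2015), which states the following. Let $Y_t$ be independent centered Hermitian matrices with $Y_t\preceq I$, and let $W\succeq\sum_t\mathbb EY_t^2$. Then for $x\ge\|W\|^{1/2}+1/3$,
$$\mathbb P\Bigl(\lambda_{\max}\Bigl(\sum_tY_t\Bigr)\ge x\Bigr)\le\frac{4\operatorname{tr}W}{\|W\|}\exp\Bigl(-\frac{x^2/2}{\|W\|+x/3}\Bigr).$$

In finite dimension, take $Y_t:=\Sigma-X_t$, so that $\mathbb EY_t^2\preceq\ell\Sigma$. Take $W:=T\ell(\Sigma+P)$, where $P$ is any rank-one orthogonal projection. Then $T\ell\le\|W\|\le2T\ell$, and $x=T/2$ gives the claim.

In general, compress all operators to the span of the first $q$ vectors of an orthonormal basis. The hypotheses are preserved, the trace does not increase, and the failure events increase with $q$. Letting $q\to\infty$ completes the proof. ∎

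**Proof of Theorem 2.** Put $\lambda:=(C_0\varepsilon)^2$, where $C_0$ is a large constant depending on $d$.

*The case $\lambda>1/4$.* Here $\varepsilon\asymp1$. Let $v_t$ be the orthogonal projection of $f|_\Omega$ onto the functions constant on the tiles of the $t$-th tiling. Split $\hat f$ at $|\xi|=m$, and apply the Poincaré inequality on each tile to the low-frequency part. This gives
$$\|f-v_t\|_2^2\lesssim\int|\hat f|^2\min\{1,|h\xi|^2\}.$$
Together with $\|v_t\|_2\le\|f\|_2$, this proves (1).

*The case $\lambda\le1/4$.* For large $C_0$, we have $\varepsilon<1$ and $\lambda\ge T^{-2}$. Hence $T/\ell\gtrsim C_0\log(2N/\delta)$. Let $A_t$ be the operator of the $t$-th tiling, and put $\bar A:=\frac1T\sum_tA_t$. By Proposition 1, Lemma 4 applies to
$$X_t:=(K+\lambda I)^{-1/2}A_t(K+\lambda I)^{-1/2},$$
with $\operatorname{tr}\Sigma\le\operatorname{tr}K/\lambda\lesssim m^{d+2}T^2\le N^2$. For large $C_0$, it yields, with probability at least $1-\delta$,
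$$\bar A+\lambda I\succeq\tfrac12(K+\lambda I). \tag{7}$$

Assume (7). Put $g:=(\bar A+\lambda I)^{-1}(f|_\Omega)$ and $v_t:=A_tg$. Then $f-\frac1T\sum_tv_t=\lambda g$ on $\Omega$. Let
$$Z:=\langle f,g\rangle=\langle\bar Ag,g\rangle+\lambda\|g\|_2^2.$$
By Plancherel, Cauchy–Schwarz and (7),
$$Z^2\le\int\frac{|\hat f|^2}{\kappa+\lambda}\cdot\int(\kappa+\lambda)|\hat g|^2\le2Z\int\frac{|\hat f|^2}{\kappa+\lambda}.$$
By Proposition 1(i), $v_t$ is constant on the tiles and $\|v_t\|_2^2\le h^{-2}\langle A_tg,g\rangle$. Therefore
$$\|\lambda g\|_2^2+\frac{\lambda h^2}T\sum_t\|v_t\|_2^2\le\lambda Z\le2\int|\hat f|^2\frac\lambda{\kappa+\lambda}.$$
Taking real parts of the $v_t$ and using Proposition 1(ii) proves (1).

*Proof of (2).* With $\rho=1+|\xi|$, we have $w(h\xi)\lesssim\max\{h\rho,(h\rho)^d\}$. For real $\rho\ge1$, consider
$$\psi(\rho):=\rho^{-s}\min\bigl\{1,\varepsilon\max\{h\rho,(h\rho)^d\}\bigr\}.$$
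On the intervals $[1,m]$, $[m,m\varepsilon^{-1/d}]$ and $[m\varepsilon^{-1/d},\infty)$, this is a power function with exponent $1-s$, $d-s$ and $-s$, respectively. Its values at the three left endpoints are $h\varepsilon$, $h^s\varepsilon$ and $(h^d\varepsilon)^{s/d}$. The middle value is at most the first if $s\ge1$, and at most the third if $s<1$. Thus $\sup\psi\le h\varepsilon+(h^d\varepsilon)^{s/d}$.

If $s$ is an integer, (F2) bounds the right side of (1) by $O(\sup\psi^2)$. Otherwise (F2) bounds it by a constant times the dyadic sum $\sum_\rho\psi(\rho)^2$. This sum is $O(\sup\psi^2)$, because all three exponents are nonzero. ∎

### B.3 Proofs Related to Sections A.3 and 4.3

**Proof of Lemma 5.** The integral of $g_\xi-g_F$ over a tile is an alternating sum of the values of $\Psi(x)(e(\xi\cdot x)-F(x))$ at its vertices. All these values vanish, so $g_\xi-g_F\perp V$. Since $g_F\perp g_\xi$, the distance from $g_\xi$ to $V+\mathrm iV$ is at least
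$$\frac{\|g_\xi\|_2^2}{\|g_\xi-g_F\|_2}\gtrsim\Pi(\xi)\min\{1,\Pi(\xi)/\|g_F\|_2\}.$$
The trigonometric polynomial $g_\xi$ has at most $3^d$ coefficients, each $O(\Pi(\xi))$. Its real and imaginary parts, extended periodically, therefore have Hölder norm $O(\Pi(\xi)(1+|\xi|)^s)$. One of the two, after normalization, gives the claim. ∎

For a displacement design, let
$$\Lambda:=\{l\in\mathbb Z^d:l\cdot a\equiv0\bmod T\}.$$
This lattice has index at most $T$ in $\mathbb Z^d$.

**Proof of Theorem 3.** The terms $h/T$ come from Theorem 1(i).

The knots of a displacement design are $z=h(k-ta/T)$, so $e(y\cdot z)=1$ for all $y\in m\Lambda$. Suppose that $\xi,\xi'\in\mathbb Z^d$ and $\xi-\xi'\in3m\Lambda\setminus\{0\}$. Then $e(\xi\cdot z)=e(\xi'\cdot z)$ at every knot. Also $|\xi-\xi'|\ge3$, so $g_\xi$ and $g_{\xi'}$ have disjoint frequencies. Lemma 5 gives
$$\mathcal E_2(V)\gtrsim(1+|\xi|)^{-s}\min\{1,\Pi(\xi)/\Pi(\xi')\}. \tag{8}$$

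(i) Take $l:=(a_2,-a_1,0,\dots,0)$, or $l:=(1,0,\dots,0)$ if $a_1=a_2=0$. Then $l\in\Lambda\setminus\{0\}$ for every $T$. In (8), the pair $(\xi,\xi')=(0,3ml)$ gives $\mathcal E_2\gtrsim h^2$. The pair $(3ml,0)$ gives $\mathcal E_2\gtrsim h^s$.

(ii) Put $r:=N^{1/(d+\bar s-1)}$. The lattice $m\Lambda$ has determinant at most $N=r^{d-1}r^{\bar s}$. By Minkowski's convex body theorem, it contains a vector $y\ne0$ with $|y_i|\le r$ for $i<d$ and $|y_d|\le r^{\bar s}$. Let $M:=1+3\max_{i<d}|y_i|$, so that $1\le M\le4r$. Take
$$\xi:=(3y_1,\dots,3y_{d-1},M),\qquad\xi':=\xi-3y=(0,\dots,0,M-3y_d).$$
Then $|\xi|=M$, $\Pi(\xi)\ge M^2$ and $\Pi(\xi')\lesssim r^{\bar s}$. By (8),
$$\mathcal E_2(V)\gtrsim\min\{M^{-s},\,M^{2-s}r^{-\bar s}\}\gtrsim r^{-s}.$$
For the second entry of the minimum, we used $M\ge1$ when $s\le2$, and $M\le4r$ when $s>2$.

(iii) Assume that the projection is uniform in coordinate $d$. Put $q:=\lceil(mT)^{1/d}/m\rceil$ and $\xi:=3mq(1,\dots,1)$. The function $e(\xi\cdot z)$ takes a single value $\gamma_t$ on all knots of the $t$-th tiling.

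Each point of $(h/T)\mathbb Z$ is the last coordinate of knots of exactly one tiling $t$. Give it the value $\gamma_t$, and interpolate linearly. This defines a function $F$ of $x_d$ alone, with $|F|\le1$ and $|F'|\le2mT$, which agrees with $e(\xi\cdot z)$ at every knot. Hence
$$\|g_F\|_2\lesssim mT\le\Pi(\xi).$$
In the variable $x_1$, the function $g_F$ has frequencies $\pm1$, while $g_\xi$ has frequencies at least $2$. So $g_F\perp g_\xi$. Lemma 5 now gives $\mathcal E_2\gtrsim(mq)^{-s}\gtrsim\min\{h^d,h/T\}^{s/d}$. ∎

**Proof of Theorem 4.** (i) Let $z_t(x)$ be the center of the tile of the $t$-th tiling that contains $x$. Put $v(x):=\frac1T\sum_tf(z_t(x))$, which lies in $V$. The case $s=1$ is immediate.

For $s>1$, note that the $i$-th coordinate of $z_t(x)-x$ is $h(\frac12-\{mx_i+b_{t,i}\})$, where $\{\cdot\}$ is the fractional part. By uniform projection, its average over $t$ is at most $h/(2T)$ in absolute value. A first-order Taylor expansion at $x$ gives $|v(x)-f(x)|\lesssim h/T+h^{\bar s}$.

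(ii) Define $\Delta$ by $\Delta^2:=\sum_{l\in\Lambda\setminus\{0\}}\Pi(l)^{-2}$. Let $f$ be as in (F2), and let $g:=f|_\Omega-P_Vf$. All tile integrals of $g$ vanish, so the right side of (3) vanishes for each $b_t$. Cancel the factor $e(-\omega\cdot b_t)$ and average over $t$. For almost every $\omega\in\mathbb T$, this gives
$$\sum_{l\in\Lambda}\hat g\bigl(m(\omega+l)\bigr)\chi(\omega+l)=0.$$
Isolate the term $l=0$ and use (4) and Cauchy–Schwarz to get
$$|\hat g(m\omega)|^2\lesssim|\omega|^2\Delta^2\sum_{l\in\mathbb Z^d}|\hat g(m(\omega+l))|^2.$$
Hence $\int_{|h\xi|<1/2}|h\xi|^{-2}|\hat g|^2\lesssim\Delta^2\|g\|_2^2$. Now split the integral $\|g\|_2^2=\int\hat f\,\overline{\hat g}$ at $|h\xi|=1/2$. By Cauchy–Schwarz and (F2), we obtain $\|g\|_2\lesssim h\Delta+h^s$.

It remains to choose $a$. Draw it uniformly from $\{0,\dots,T-1\}^d$. Since $T$ is prime, each $l\notin T\mathbb Z^d$ lies in $\Lambda$ with probability $1/T$. With $\beta:=1+1/\log_2T\in(1,2]$,
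$$\mathbb E\Delta^\beta\le\sum_{l\in T\mathbb Z^d\setminus\{0\}}\Pi(l)^{-\beta}+\frac1T\sum_{l\in\mathbb Z^d}\Pi(l)^{-\beta}\lesssim\frac1{T(\beta-1)^d}.$$
Since $T^{1-1/\beta}\le2$, some $a$ has $\Delta\lesssim\log^d(2T)/T$. ∎

### B.4 Proof Related to Section 4.4

**Proof of Corollary 1.** The least squares estimator projects the observation onto $V$, so
$$\mathcal R_n(V)=\mathcal E_2(V)^2+\dim V/n.$$
Part (i) follows from Theorem 1(ii) and $\dim V\lesssim N$.

For (ii) and (iii), delete repeated offsets. This leaves $V$ unchanged and does not increase $T$. In a displacement design, it divides $T$ and $a$ by $\gcd(T,a_1,\dots,a_d)$. Lemma 1 then gives $\dim V\ge N$.

In (ii), the minimax rate forces $N\lesssim N_*$. By Theorem 1(i), it also forces $h/T\lesssim N_*^{-s/d}$. Since $h=(T/N)^{1/d}\gtrsim(T/N_*)^{1/d}$, we obtain $T^{d-1}\gtrsim N_*^{s-1}$.

In (iii), Theorem 3 gives $\mathcal E_2\gtrsim N^{-\nu}$ with $\nu=s/(d+\bar s-1)$ for every displacement design, and with $\nu=\bar s/(d+\bar s-1)$ for a fixed vector. Both claims follow from $N^{-2\nu}+N/n\gtrsim n^{-2\nu/(1+2\nu)}$. ∎
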